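# Robust Reinforcement Learning Control of Uncertain Nonlinear Systems from Nominal Transitions: The Exact Worst-Case Price of a Gradient Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much robustness is lost when the uncertainty of a discrete-time nonlinear system is replaced by a gradient penalty in a nominal optimal control problem. We consider additive uncertainty, state feedback, a compact input set, and dynamics and costs that are continuous in the input. No regularity in the state is needed. When the penalized Bellman equation is relaxed to an inequality and the curvature of the critic is bounded uniformly, the method certifies at least $1/\sqrt6$ of the optimal nonlinear $H_\infty$ margin of every such system. This constant is sharp. Penalizing the gradient at the current state as well reduces the loss factor to $\sqrt3$. With $p$ gradient evaluations at each end of a nominal transition, the worst-case factor is an explicit number $\kappa_p\le1+2/p^2$. In state dimension $n\ge2p$, our evaluation rule is optimal among deterministic first-order rules that never overestimate the exact worst-case value. For a bounded state set and finitely many reference values, we also give a learning algorithm that starts from the zero critic and queries the nominal system only at the current state. It achieves the same guaranteed margins while learning, up to an additional cost of order $T^{n/(n+2)}$ over $T$ steps.

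## I. Introduction

Robust control is often reduced to optimal control of a nominal system whose cost has been enlarged to account for the uncertainty [1]. This suits reinforcement learning, since all data can then come from the nominal system. The exact alternative is the dynamic game of nonlinear $H_\infty$ control [2], [3]. Each evaluation of its Bellman operator involves a global maximization over the disturbance, which is in general not concave.

For discrete-time nonlinear systems, three common substitutes for this maximization are: 1) a cost containing the squared gradient of the value function [4]–[6], 2) a penalty on the norm of the gradient of the critic [7], and 3) a few gradient steps on a regularized critic [8]. Tanzanakis and Lygeros [6] develop the first approach for general uncertain systems and apply it to automated insulin delivery. Their analysis assumes that the penalized Bellman equation has a smooth solution, that this solution passes a Hessian test, and that higher Taylor terms are negligible. Their convergence proof also assumes that the gradient norms of the iterates decrease.

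These results leave open the question on which the approach depends. If a robust controller exists, can a penalized nominal problem certify one, and with how much of the margin? Converse Lyapunov theorems [9] give smoothness, but not the quantitative curvature bound that the test needs. In robust supervised learning, concavity of the inner problem [10] and the accuracy of gradient regularization [11] are known for small perturbations. To our knowledge, no bound on the loss of margin was known for general nonlinear control systems.

In this work, for additive uncertainty and under Assumption 1 below (compact inputs and continuity in the input):

1) We prove a converse theorem. The test of [6], written as an inequality with a uniform curvature bound, loses at most a factor $\sqrt6$ against the best causal $H_\infty$ controller. A hierarchy of nominal tests reduces the factor to $\sqrt3$ and then to $1+O(p^{-2})$. The factors do not depend on the system or its dimension.

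2) We show that each factor is sharp. In dimension at least $2p$, the underlying rule is also optimal among deterministic rules that make $p$ first-order evaluations and never overestimate the exact worst-case value.

3) For bounded state sets and finitely many reference values, we give a convergent algorithm that needs no initial stabilizing policy. It only requires that the robust problem be solvable, and it has a closed-loop guarantee during learning.

Two tools are borrowed. The first is the Lasry–Lions regularization [12], which has been used to smooth subsolutions in weak KAM theory [13]. The second is the accelerated iteration of Güler [14] and of Kim and Fessler [15], together with the lower-bound construction of Drori [16], which we adapt.

The paper is organized as follows. Section II states the problem. Section III gives the converse theorem, and Section IV shows that its constants are optimal. Sections V and VI treat learning, and Section VII concludes. Proofs are in the appendices.

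**Notation.** $|\cdot|$ is the Euclidean norm and $t_+=\max\{t,0\}$. A function $M$ on $\mathbb R^n$ is *$L$-smooth* if its gradient is $L$-Lipschitz. In that case $|M(x+d)-M(x)-\nabla M(x)^Td|\le\frac L2|d|^2$. Gradients and envelopes act on the state variable only, and the reference argument is often omitted.

## II. Problem Definition

Consider the uncertain system and the reference generator
$$x_{k+1}=f(x_k,u_k)+d_k,\qquad r_{k+1}=h(r_k).\tag{1}$$
Here $\mathcal X\subseteq\mathbb R^n$, $\mathcal U$ and $\mathcal R$ are nonempty, $f:\mathcal X\times\mathcal U\to\mathcal X$ and $h:\mathcal R\to\mathcal R$. Only disturbances with $x_{k+1}\in\mathcal X$ are considered, which is no restriction if $\mathcal X=\mathbb R^n$. We write $x'=f(x,a)$ and $r'=h(r)$ for nominal successors.

A tracking cost $l(x,r,u)\ge0$ and a function $\Delta(x)\ge0$ are given. The uncertainty has *level* $m$ if
$$|d_k|\le m\Delta(x_k)\quad\text{for all }k.\tag{2}$$
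We denote a general stage cost by $c(x,r,u)\ge0$.

**Assumption 1.** $\mathcal U$ is a compact metric space, and $f$, $l$ and $c$ are continuous in $u$.

A causal controller $\pi$ chooses $u_k$ as any function of $(r_0,x_0,\dots,x_k)$. For $\gamma\in(0,1]$, $\sigma>0$ and $(z,r)\in\mathcal X\times\mathcal R$, its worst-case cost is
$$J^\pi_\sigma(z,r)=\sup\Big\{-\sigma|x_0-z|^2+\sum_{k<N}\gamma^k\big[c(x_k,r_k,u_k)-\gamma\sigma|d_k|^2\big]\Big\}.\tag{3}$$
The supremum is over $N\ge0$, $x_0\in\mathcal X$ and all disturbances, with $r_0=r$. Let $J^\star_\sigma=\inf_\pi J^\pi_\sigma$. Multiplying $c$ and $\sigma$ by a constant multiplies $J^\star_\sigma$ by that constant, so fixing $\sigma$ is only a normalization.

For $\gamma=1$, the *optimal $H_\infty$ margin* $m^\star$ is the supremum of those $m\ge0$ for which $J_1^\star$ is finite everywhere with $c=\epsilon l+m^2\Delta^2$ and some $\epsilon>0$. We set $\sup\emptyset=0$ in all definitions of margins. Thus $m^\star$ is the reciprocal of the best $\ell_2$ gain from $d$ to $\Delta$, subject to a finite gain from $d$ to $\sqrt l$. It is the small-gain margin, and it can be smaller than the margin against (2) alone.

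We ask what fraction of $m^\star$ can be certified from nominal transitions and a few gradients of a critic.

## III. A Hierarchy of Nominal Tests for Robust Tracking

We first fix the test to be analyzed. Take $\gamma=1$. The scheme of [6], written for the value function, leads to the following condition on an $L$-smooth function $V\ge0$:
$$V(x,r)\ge\min_a\Big[\epsilon l(x,r,a)+\rho^2m^2\Delta^2(x)+V(x',r')+\tfrac14|\nabla V(x',r')|^2\Big],\qquad\rho^2\ge1+\tfrac L2.\tag{4}$$
Let $m_{\rm T}$ be the supremum of those $m$ for which (4) holds on $\mathcal X\times\mathcal R$ for some $V$, $L$, $\rho$ and $\epsilon>0$.

There are three differences from [6]. The scale $\epsilon$ of the tracking cost is free. The Hessian bound is imposed everywhere, so that no Taylor term is neglected. Finally, the equation is relaxed to an inequality, which is necessary by Remark 1 below.

We now embed (4) in a hierarchy. A *critic* is a function $M:\mathbb R^n\times\mathcal R\to\mathbb R_+$ that is $1$-smooth in $x$. Its envelopes are
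$$\overline M(z)=\sup_y\big[M(y)-\tfrac12|y-z|^2\big],\qquad\underline M(x)=\inf_y\big[M(y)+\tfrac12|y-x|^2\big].$$
The first problem is concave and the second is convex. To approximate them, define
$$A_0=0,\qquad\alpha_j=1+\sqrt{1+2A_{j-1}},\qquad A_j=A_{j-1}+\alpha_j=\tfrac12\alpha_j^2.$$
Given a $1$-smooth $M$ and a point $z$, set $y_0=s_0=0$ and, for $j=1,\dots,p$,
$$\xi_j=\frac{A_{j-1}y_{j-1}+\alpha_js_{j-1}}{A_j},\quad g_j=\frac{\xi_j-\nabla M(z+\xi_j)}2,\quad y_j=\xi_j-g_j,\quad s_j=s_{j-1}-\alpha_jg_j.\tag{5}$$
The *rule of order* $p\ge1$ is
$$M^+(z)=M(z+\xi_p)-\tfrac12|\xi_p|^2+|g_p|^2,\qquad M^-=-(-M)^+.$$
For $p=1$ this gives $M^\pm=M\pm\frac14|\nabla M|^2$. We add two further orders:

- Order $0$ has $M^+=M+\frac14|\nabla M|^2$ and $M^-=M$, as in (4).
- Order $\infty$ has $M^+=\overline M$ and $M^-=\underline M$.

The associated constants are
$$\kappa_0=\sqrt6,\qquad\kappa_p=\sqrt{\frac{A_p+1}{A_p-1}}\quad(1\le p<\infty),\qquad\kappa_\infty=1,\qquad\sigma_p=\frac{\kappa_p^2}4.$$
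Since $\alpha_p\ge p+1$, we have $\kappa_p\le1+2/p^2$ for $p\ge1$.

| $p$ | 0 | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\kappa_p$ | 2.449 | 1.732 | 1.213 | 1.110 | 1.047 | 1.014 | 1 |

A critic is a *certificate of order $p$* for the cost $c$ if, on $\mathcal X\times\mathcal R$, the function $M^+$ is finite and
$$M^-(x,r)\ge\min_aQ_M(x,r,a),\qquad Q_M(x,r,a)=c(x,r,a)+\gamma M^+(x',r').\tag{6}$$
The minimum exists because $M^+$ is lower semicontinuous. A policy that attains it is called *greedy*. The system enters (6) only through nominal transitions.

**Theorem 1.** *Let Assumption 1 hold, let $\gamma\in(0,1]$ and let $0\le p\le\infty$.*

*1) If $M$ is a certificate of order $p$ and $\mu$ is greedy, then every trajectory of (1) under $\mu$ satisfies*
$$\sum_{k<N}\gamma^k\big[c(x_k,r_k,u_k)-\gamma\sigma_p|d_k|^2\big]\le M^-(x_0,r_0)\quad\text{for all }N.\tag{7}$$
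*Moreover, $J^\mu_{\sigma_p}\le M^+$ on $\mathcal X\times\mathcal R$.*

*2) If $J^\star_{1/4}$ is finite everywhere, then there is a single critic $M$ that, for every order, is a certificate and satisfies $M^+\le J^\star_{1/4}$ on $\mathcal X\times\mathcal R$.*

*Proof.* See Appendix A.

The best certified cost therefore lies between the game values $J^\star_{\kappa_p^2/4}$ and $J^\star_{1/4}$. Inexact maximization changes the weight of the disturbance by a fixed factor, and its effect does not accumulate over time. At order $\infty$ nothing is lost. Every solvable problem (3) thus has a certificate with convex inner problems, even if its dynamics are discontinuous in the state.

For $\gamma=1$, let $m_p$ be the supremum of those $m$ for which, with some $\epsilon>0$, a certificate of order $p$ exists for
$$c=\epsilon l+\sigma_pm^2\Delta^2.\tag{8}$$
By (7), its greedy policy gives $\sum_kl(x_k,r_k,u_k)<\infty$ under every uncertainty of level $m$. If $l$ dominates a positive definite quadratic form in $x-r$, the tracking error tends to zero.

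**Corollary 1.** *Let Assumption 1 hold and $\gamma=1$. Then*
$$\frac{m^\star}{\sqrt6}\le m_{\rm T}\le m^\star,\qquad\frac{m^\star}{\kappa_p}\le m_p\le m^\star\quad(0\le p\le\infty).$$
*The lower bound on $m_{\rm T}$ is obtained with $L=1$ and $\rho^2=3/2$.*

*Proof.* See Appendix A.

The same penalties also handle prescribed tracking accuracy under (2) alone, with no reference to an $\ell_2$ gain. Fix a tube $\mathcal T\subseteq\mathcal X\times\mathcal R$. Let $\mathcal S(m)$ be the set of initial pairs from which some causal controller keeps $(x_k,r_k)\in\mathcal T$ for all $k\ge0$ under every uncertainty of level $m$. For a critic $M$ and a number $b$, put $\Omega=\{(x,r)\in\mathcal X\times\mathcal R:M^-(x,r)<b\}$. We call $(M,b)$ a *barrier of order $p$* if $\Omega\subseteq\mathcal T$ and
$$\sigma_p\Delta^2(x)+\min_aM^+(x',r')<b\quad\text{on }\Omega.$$

**Corollary 2.** *Let Assumption 1 hold, and let $\Delta$ be positive and bounded. Every barrier of order $p$ has $\Omega\subseteq\mathcal S(1)$. Conversely, for each $m>\kappa_p$ there is such a barrier for which $\Omega$ contains every $(x,r)$ with $x$ in the interior, relative to $\mathcal X$, of $\{y:(y,r)\in\mathcal S(m)\}$.*

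*Proof.* See Appendix A.

*Remark 1:* With equality in (4), no finite factor is possible. Take $\mathcal X=\mathbb R^2$ with no input or reference, $l=\Delta^2=|x|^2$, and
$$f(x)=(0,\zeta(x_1)),\qquad\zeta(t)=\tfrac12(t+\sin t).$$
Then $|x_{k+1}|\le|d_k|+|d_{k-1}|$, with $d_{-1}$ the initial state, so $m^\star\ge1/2$.

Suppose that $V$ solves the equation, and put $q=\epsilon+\rho^2m^2$. The equation at $x=0$ gives $\nabla V(0)=0$. It also shows that $V-qx_2^2$ depends only on $x_1$. Hence $V(0,y)=V(0)+qy^2$ and $\nabla V(0,y)=(0,2qy)$, which yields
$$V(x)=V(0)+q|x|^2+(q+q^2)\zeta(x_1)^2.$$
The Hessian of this function is unbounded, so the test fails for all $\rho$, $m$ and $\epsilon$.

## IV. Optimality of the Constants

For $0<\nu<1$, consider the following scalar Lipschitz system, which has no input or reference:
$$\mathcal X=[0,1+\nu],\quad f(x)=\frac{1-\nu}\nu(x-1)_+,\quad\Delta(x)=\min\{x,1\}-f(x),\quad l(x)=x^2.\tag{9}$$

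**Theorem 2.** *Let $\gamma=1$.*

*1) For each order $p$, there are a system and a cost that have a certificate of order $p$, while $J^\star_\sigma=\infty$ for every $\sigma<\sigma_p$.*

*2) The system (9) has $m^\star=1$. As $\nu\to0$, we have $m_{\rm T}\to1/\sqrt6$ and $m_p\to1/\kappa_p$ for each order $p$.*

*3) Let $1\le p<\infty$, $n\ge2p$ and $\kappa>0$. Suppose that a deterministic rule evaluates $(M,\nabla M)$ at $p$ adaptively chosen points and returns a number $\hat M$ with*
$$\sup_d\big[M(d)-\tfrac{\kappa^2}2|d|^2\big]\le\hat M\le\overline M(0)\tag{10}$$
*for every $1$-smooth $M:\mathbb R^n\to\mathbb R$. Then $\kappa\ge\kappa_p$. The rule $\hat M=M^+(0)$ attains $\kappa=\kappa_p$.*

*Proof.* See Appendix B.

*Remark 2:* In (9), the disturbance $d=\Delta(1)=1$ holds the state at $x=1$. For this family the margin against (2) is therefore also $1$, so the factor $\sqrt6$ is not an effect of the $H_\infty$ benchmark. Since $m_{\rm T}$ is optimized over $\rho$ and $L$, no search over $\rho$ can avoid it.

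## V. A Learning Algorithm Without an Initial Stabilizing Policy

For $U:\mathbb R^n\times\mathcal R\to\mathbb R_+$, define
$$W_U(z)=\sup_x\big[U(x)-\tfrac14|x-z|^2\big],\qquad M_U(y)=\inf_z\big[W_U(z)+\tfrac12|z-y|^2\big].\tag{11}$$
Lemma 2 in Appendix A shows that $M_U$ is a critic. Algorithm 1 raises $U$ at each observed state where (6) fails. Updating from below at visited states goes back to real-time heuristic search [17], and $W_U$ is a max-plus expansion in quadratics [18].

**Assumption 2.** $\mathcal X$ lies in a ball of radius $R$, the set $\mathcal R$ has $N_r<\infty$ elements, and $J^\star_{1/4}$ is finite everywhere.

Since $\mathcal X$ is bounded, (3) shows that $B=\sup J^\star_{1/4}$ is then finite. The algorithm does not use $B$.

**Algorithm 1** (learning a certificate of order $p$).

1. **Initialization:** Set $U^0=0$ and $i=0$.
2. **Data Collection:** Receive $(x_i,r_i)$, and query the nominal successors and costs of the actions there.
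3. **Policy Improvement:** With $M^i=M_{U^i}$, choose $u_i$ minimizing $Q_{M^i}(x_i,r_i,\cdot)$. Let $v_i$ be the minimum, and let $\delta_i=\big(v_i-(M^i)^-(x_i,r_i)\big)_+$.
4. **Critic Update:** Set $U^{i+1}=U^i$, except that $U^{i+1}(x_i,r_i)=v_i$ if $\delta_i>0$. Increase $i$ and return to Step 2.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $0\le p\le\infty$, and put $C=\frac{n+2}2N_rB(R+2\sqrt B)^n$.*

*1) For every sequence $(x_i,r_i)$, the critics $M^i$ increase and converge uniformly, together with their gradients, to a critic $M^\infty$ with $(M^\infty)^+\le J^\star_{1/4}$. Moreover,*
$$\sum_i\delta_i^{1+n/2}\le C.$$

*2) Suppose that $f$ and $c$ are continuous in $(x,u)$, and that every point of $\mathcal X\times\mathcal R$ is a subsequential limit of $(x_i,r_i)$. Then $M^\infty$ is a certificate of order $p$.*

*3) Let $\gamma=1$, and let $(x_k,r_k)$ be the trajectory of the uncertain system (1) under the inputs of Step 3. Then, for all disturbances and all $T$,*
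$$\sum_{k<T}c(x_k,r_k,u_k)\le\sigma_p\sum_{k<T}|d_k|^2+B+2C^{2/(n+2)}T^{n/(n+2)}.$$

*Proof.* See Appendix C.

For $m<m^\star/\kappa_p$ and small $\epsilon$, the cost (8) makes $J^\star_{1/4}$ finite. Part 3 then bounds the average tracking cost by $O(T^{-2/(n+2)})$ under every uncertainty of level $m$, with no exploration and no continuity in the state. We do not claim that this rate is optimal.

*Remark 3:* The function $W_{U^i}$ is the maximum of zero and at most $i$ concave quadratics, so $M^i$ is evaluated by a strongly convex program. For this particular critic, $\overline{M^i}=W_{U^i}$ is explicit and order $\infty$ is the natural choice. Finite orders are intended for critics that are available only through values and gradients, such as those of the next section.

## VI. A Data-Driven Implementation with Fixed Features

We now fit a linearly parameterized critic $M_w=\Phi^Tw$, where $|\Phi|\le1$. The weights range over a closed convex set $\mathcal W\ni0$ for which every $M_w$ is a critic.

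The data are nominal transitions at arbitrary pairs $(x_i,r_i)$, with actions $a_i=\mu(x_i,r_i)$. The policy $\mu$ need not be known, but $J^\mu_{1/4}$ is assumed to be finite everywhere. The proof of Theorem 1, part 2, with the controller fixed to $\mu$, gives a critic $M^\mu$ such that
$$\underline{M^\mu}(x_i,r_i)\ge c(x_i,r_i,a_i)+\gamma\overline{M^\mu}(x_i',r_i').\tag{12}$$

Fix a finite order and set $w^0=0$. Let $y_i^+$ be the point $z+y_p$ that (5) produces for $M_{w^i}(\cdot,r_i')$ at $z=x_i'$. Let $y_i^-$ be the corresponding point for $-M_{w^i}(\cdot,r_i)$ at $z=x_i$. For order $0$, take $y_i^+$ from order $1$ and $y_i^-=x_i$. With
$$\delta_i=\big(Q_{M_{w^i}}(x_i,r_i,a_i)-M_{w^i}^-(x_i,r_i)\big)_+,\qquad\Psi_i=\Phi(y_i^-,r_i)-\gamma\Phi(y_i^+,r_i'),$$
let $w^{i+1}$ be the projection of $w^i+\frac14\delta_i\Psi_i$ onto $\mathcal W$. This is the relaxation method for linear inequalities [19], applied at the displaced points.

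**Theorem 4.** *In this setting, suppose that $\sup|M_{w^\star}-M^\mu|\le\bar e$ for some $w^\star\in\mathcal W$. Then, for all $T\ge1$,*
$$\Big(\frac1T\sum_{i<T}\delta_i^2\Big)^{1/2}\le4\bar e+\frac{2|w^\star|}{\sqrt T}.$$

*Proof.* See Appendix D.

*Remark 4:* Theorem 4 bounds the residuals on the data, and does not by itself certify other states. If (6) holds everywhere up to an error $\tau$, then (7) holds with $\tau\sum_{k<N}\gamma^k$ added to its right side, by the same proof.

## VII. Conclusion

Under Assumption 1, a nominal Bellman inequality with a gradient penalty and a uniform curvature bound captures nonlinear $H_\infty$ state feedback with additive uncertainty, up to a universal factor. The worst-case factor is exactly $\sqrt6$ for the one-sided penalty, $\sqrt3$ for the symmetric penalty, and $\kappa_p\le1+2/p^2$ for the rule of order $p$. On bounded state sets with finitely many reference values, the same guaranteed margins are achieved during learning at a sublinear additional cost.

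Algorithm 1 is of value-iteration type, and we have not proved convergence of the $\lambda$-policy iteration of [6]. That question, and policy optimization with fixed features, are left for future work.

## Appendix A: Proofs of Theorem 1 and Corollaries 1 and 2

We use two standard facts [20], [21]. First, a convex $1$-smooth function $\psi$ satisfies
$$\psi(a)\ge\psi(b)+\nabla\psi(b)^T(a-b)+\tfrac12|\nabla\psi(a)-\nabla\psi(b)|^2,\tag{13}$$
and consequently $I-2\nabla\psi$ is nonexpansive. Second, let $\chi$ be proper, closed and convex. Then its Moreau envelope $\underline\chi$ is convex and $1$-smooth, and its gradient is $I-P$, where $P(x)$ is the unique minimizer in the definition of $\underline\chi(x)$.

**Lemma 1.** *Let $M$ be $1$-smooth and $1\le p<\infty$. For all $z$ and $d$,*
$$M(z+d)-\tfrac{\kappa_p^2}2|d|^2\le M^+(z)\le M(z+y_p)-\tfrac12|y_p|^2.\tag{14}$$

*Proof.* The function $\psi(d)=\frac14|d|^2-\frac12M(z+d)$ is convex and $1$-smooth, and $g_j=\nabla\psi(\xi_j)$. Put $\phi_j=\psi(\xi_j)-\frac12|g_j|^2$, so that $M^+(z)=-2\phi_p$. Smoothness gives $\psi(y_p)\le\phi_p$, which is the right inequality.

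Fix $d$, and put $g=\nabla\psi(d)$, $y=d-g$ and $\phi=\psi(d)-\frac12|g|^2$. In these variables, (13) gives
$$\phi_j-\phi\le g_j^T(y_j-y),\qquad\phi_j-\phi_{j-1}\le g_j^T(y_j-y_{j-1}),$$
where the second inequality is needed only for $j\ge2$. Let $E_j=A_j(\phi_j-\phi)+\frac12|s_j-y|^2$, with $E_0=\frac12|y|^2$. Then
$$\begin{aligned}E_j-E_{j-1}&=A_{j-1}(\phi_j-\phi_{j-1})+\alpha_j(\phi_j-\phi)-\alpha_jg_j^T(s_{j-1}-y)+A_j|g_j|^2\\&\le g_j^T(A_jy_j-A_{j-1}y_{j-1}-\alpha_js_{j-1})+A_j|g_j|^2\\&=A_jg_j^T(y_j-\xi_j)+A_j|g_j|^2=0.\end{aligned}$$
Hence $\phi_p\le\phi+|d-g|^2/(2A_p)$. The Cauchy–Schwarz inequality gives $|d-g|^2/A_p\le|g|^2+|d|^2/(A_p-1)$. Therefore
$$\phi_p\le\psi(d)+\frac{|d|^2}{2(A_p-1)},$$
which is the left inequality. ∎

For every order, and for $1$-smooth functions $M$ and $\tilde M$ with $\tilde M\le M+\eta$, it follows that
$$\underline M\le M^-\le M,\qquad M+\tfrac18|\nabla M|^2\le M^+\le\overline M,\tag{15}$$
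$$\tilde M^-(x)\le M^+(z)+\sigma_p|x-z|^2+\eta.\tag{16}$$
To see this, note that the left inequality of (14) also holds for $p=\infty$, by definition. For $p\ge1$, the lower bound on $M^+$ follows from it with $d=\nabla M(z)/4$, since $\kappa_p^2\le3$. The upper bound follows from the right inequality, and the bounds on $M^-$ follow by changing sign. Applying the left inequality to $M$ and to $-\tilde M$ at the midpoint $y=(x+z)/2$ gives
$$M(y)\le M^+(z)+\tfrac{\kappa_p^2}8|x-z|^2,\qquad\tilde M^-(x)\le\tilde M(y)+\tfrac{\kappa_p^2}8|x-z|^2,$$
and hence (16). For order $0$, $M^+$ is the same as for order $1$, and (16) follows from (14) with $p=1$ and $d=x-z$.

The next lemma is the form of the Lasry–Lions regularization [12] that we need.

**Lemma 2.** *Let $U\ge0$, and let $W_U$ be finite at some point. Then $M_U$ is $1$-smooth and*
$$U\le\underline{M_U}\le M_U\le\overline{M_U}=W_U.$$
*Both $W_U$ and $M_U$ are nondecreasing in $U$.*

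*Proof.* The function $\chi=2W_U+\frac12|\cdot|^2$ is a supremum of affine functions, so it is proper, closed and convex. Completing the square gives $M_U(y)=\frac12\underline\chi(2y)-\frac12|y|^2$. Thus
$$\nabla M_U(y)=-\tfrac12(I-2\nabla\underline\chi)(2y),$$
which is $1$-Lipschitz.

Since $\frac14|x-z|^2\le\frac12|x-y|^2+\frac12|y-z|^2$, definition (11) gives $M_U(y)\ge U(x)-\frac12|x-y|^2$ for all $x$ and $y$. This says that $\underline{M_U}\ge U$. With $y=(x+z)/2$, it also gives $\overline{M_U}\ge W_U$. The reverse inequality and the monotonicity are immediate from (11). ∎

*Proof of Theorem 1.*

1) By (6) and (16), every trajectory under $\mu$ satisfies
$$M^-(x_k,r_k)\ge c(x_k,r_k,u_k)-\gamma\sigma_p|d_k|^2+\gamma M^-(x_{k+1},r_{k+1}).$$
Multiply by $\gamma^k$, sum, and use $M^-\ge\underline M\ge0$. This gives (7). Applying (16) to $x_0$ and $z$ then gives $J^\mu_{\sigma_p}\le M^+$.

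2) For $x\in\mathcal X$, let $U^\pi(x,r)$ be the supremum of the sum in (3) with $x_0=x$ and $\sigma=1/4$. Put $U^\star=\inf_\pi U^\pi\ge0$, extend it by zero outside $\mathcal X$, and let $W^\star=W_{U^\star}$.

For $z\in\mathcal X$, points outside $\mathcal X$ contribute at most $0\le U^\star(z)$ to the supremum in (11), so they can be omitted. It follows that $W^\star\le J^\star_{1/4}<\infty$ on $\mathcal X\times\mathcal R$.

Let $a$ be the first action of $\pi$ at $(x,r)$. After a transition to any $y\in\mathcal X$, the continuation of $\pi$ is a causal controller. Therefore
$$U^\pi(x,r)\ge c(x,r,a)+\gamma\big[U^\star(y,r')-\tfrac14|y-x'|^2\big].$$
Taking the supremum over $y$ and then the infimum over $\pi$ gives
$$U^\star(x,r)\ge\inf_a\big[c(x,r,a)+\gamma W^\star(x',r')\big].\tag{17}$$
By Lemma 2 and (15), $M=M_{U^\star}$ is a critic with $M^-\ge U^\star$ and $M^+\le W^\star$ for every order. Hence (17) implies (6), and $M^+\le J^\star_{1/4}$. ∎

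*Proof of Corollary 1.* A certificate for (8) makes $J^\star_{\sigma_p}$ finite. Dividing by $\sigma_p$ gives $m\le m^\star$. A solution of (4) satisfies
$$V(z+d)\le V(z)+\tfrac14|\nabla V(z)|^2+\rho^2|d|^2,$$
so the same summation, with $\rho^2$ in place of $\sigma_p$, gives $m_{\rm T}\le m^\star$.

Conversely, let $J_1^\star$ be finite for $\epsilon l+m^2\Delta^2$. Then $J^\star_{1/4}$ is finite for $\frac\epsilon4l+\sigma_p(m/\kappa_p)^2\Delta^2$, and Theorem 1 gives $m_p\ge m/\kappa_p$. Finally, a certificate of order $0$ for (8) solves (4) with $L=1$ and $\rho^2=3/2$. ∎

*Proof of Corollary 2.* By (16), the minimizing action keeps $\Omega$ invariant under uncertainty of level $1$. This proves the first claim.

For the converse, choose $b>\sigma_p\sup\Delta^2$. Let $U=b$ on $(\mathcal X\times\mathcal R)\setminus\mathcal S(m)$ and $U=0$ elsewhere, and take $M=M_U$. Let $D(z,r)$ be the distance from $z$ to $\{y\in\mathcal X:(y,r)\notin\mathcal S(m)\}$, with $D=\infty$ if this set is empty. Then
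$$U\le M^-\le M^+\le W_U\le\big(b-\tfrac14D^2\big)_+.$$
So $\Omega\subseteq\mathcal S(m)\subseteq\mathcal T$, and $\Omega$ contains every point of $\mathcal X\times\mathcal R$ with $D>0$. At a point of $\mathcal S(m)$, the first action of a successful controller has $D(x',r')\ge m\Delta(x)$. For this action,
$$\sigma_p\Delta^2+M^+(x',r')\le\max\big\{\sigma_p\Delta^2,\ b-\tfrac14(m^2-\kappa_p^2)\Delta^2\big\}<b.\qquad∎$$

## Appendix B: Proof of Theorem 2

**1)** Define a scalar critic by $M(y)=y^2/2$ for $y\le1$, $M(y)=1-(2-y)^2/2$ on $[1,2]$, and $M(y)=1$ for $y\ge2$. Since $M\le y^2/2$, (15) gives $M^+(0)=0$. We exhibit points $x>z\ge0$ with
$$M^-(x)-M^+(z)=\sigma_p(x-z)^2.\tag{18}$$
For $p=0$ take $(z,x)=(2/3,1)$. For $p=\infty$ take $(z,x)=(0,2)$.

Otherwise take $z=2/(A_p+1)$ and $x=2-z$. Induction in (5) gives
$$\xi_j=\tfrac14(A_j-2)z,\qquad g_j=-\tfrac12z,\qquad y_j=\tfrac14A_jz,\qquad s_j=\tfrac12A_jz,$$
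because all the points $z+\xi_j$ lie in $(0,1)$. Hence $M^+(z)=(A_p+1)z^2/4=z/2$. The symmetry $M(2-y)=1-M(y)$ on $[0,2]$ gives $M^-(x)=1-z/2$. Since $1-z=\kappa_p^{-2}$, (18) follows.

Now let $\mathcal X=\{0,z,x\}$, $f(x)=z$ and $f(z)=f(0)=0$. Let $c(x)=\sigma_p(x-z)^2$, with $c=0$ elsewhere. Then $M$ is a certificate. The disturbance $d=x-z$ holds the state at $x$, so $J^\star_\sigma=\infty$ for $\sigma<\sigma_p$.

**2)** Let $U(x)=\min\{x,1\}^2$ and $z=f(x)\in[0,1]$. For every $y\in\mathcal X$,
$$U(y)-(y-z)^2\le2z-z^2=U(x)-\Delta^2(x).$$
Thus $\sum_{k<N}(\Delta^2(x_k)-d_k^2)\le1$ on every trajectory. Since $l\le4\Delta^2/\nu^2$, we get $m^\star\ge1$. The trajectory $x_k=d_k=1$ gives $m^\star\le1$. By Corollary 1, it remains to bound $m_{\rm T}$ and $m_p$ from above.

*Claim.* Let $\nu_j\to0$ and $\beta>0$. Let $F_j$ be $\Lambda_j$-smooth with $\Lambda_j\to\Lambda<\infty$. Suppose that, for the system (9) with parameter $\nu_j$,
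$$F_j(x)\ge\Delta^2(x)+F_j(f(x))+\beta F_j'(f(x))^2\quad\text{on }\mathcal X.$$
Then $\Lambda\ge4$ and $\beta\le1/16$.

To prove the claim, take $x=0$ to get $F_j'(0)=0$. By the Arzelà–Ascoli theorem, a subsequence of $F_j-F_j(0)$ converges in $C^1[0,2]$ to a function $F$ whose derivative is $\Lambda$-Lipschitz. Each $z\in[0,1)$ is, for large $j$, the image under $f$ of a point of $[1,1+\nu_j]$, and $\Delta=1-z$ at that point. Passing to the limit and using continuity gives
$$F(1)\ge(1-z)^2+F(z)+\beta F'(z)^2,\qquad0\le z\le1.\tag{19}$$
At $z=1$ this gives $F'(1)=0$. At $z=0$ it gives
$$1\le\int_0^1F'(z)\,dz\le\Lambda\int_0^1\min\{z,1-z\}\,dz=\Lambda/4.$$

Next, put $w(t)=\sqrt{F(1)-F(1-t)}$ for $0<t\le1$. Then $t\le w(t)\le t\sqrt{\Lambda/2}$, so $S=\sup w(t)/t$ is finite. Dividing (19) by $w^2$ gives $4\beta w'^2\le1-S^{-2}$. Integrating the resulting bound on $w'$ from $0$ yields $4\beta S^2\le1-S^{-2}$. Hence $4\beta\le S^{-2}(1-S^{-2})\le1/4$, and the claim is proved.

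Suppose now that (4) is feasible for a fixed $m>0$ along a sequence $\nu_j\to0$. The functions $F_j=V_j/(\rho_j^2m^2)$ satisfy the inequality of the claim with
$$\beta_j=\frac{\rho_j^2m^2}4\ge\frac{m^2}4,\qquad\Lambda_j=\frac{L_j}{\rho_j^2m^2},\qquad\frac1{4\beta_j}+\frac{\Lambda_j}2\le\frac1{m^2}.$$
Pass to a subsequence with $\Lambda_j\to\Lambda$ and $\beta_j\to\beta_\infty\in(0,\infty]$. The claim applies to every $\beta\in(0,\beta_\infty)$. Thus $\Lambda\ge4$ and $\beta_\infty\le1/16$, which gives $m^{-2}\ge4+2=6$.

For certificates $M_j$ of order $p$, put $F_j=M_j/(\sigma_pm^2)$. By (15), the claim applies with $\Lambda=1/(\sigma_pm^2)$ and $\beta=\sigma_pm^2/8$. It gives $m\le1/\kappa_p$. Feasibility is preserved when $m$ decreases, so both limits follow.

**3)** Lemma 1 shows that $\kappa_p$ is attained. Suppose that (10) holds with $\kappa<\kappa_p$. After increasing $\kappa$ if necessary, write $\kappa^2=(A+1)/(A-1)$ with $A>A_p$.

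For a finite convex function $\chi$, the function $M=\frac12|\cdot|^2-2\underline\chi$ is $1$-smooth. Evaluating $(M,\nabla M)$ is equivalent to evaluating $\underline\chi$ and the proximal point. The number $v=-\hat M/2$ satisfies
$$\inf\chi\le v\le\chi(y)+\frac{|y|^2}{2A}\quad\text{for all }y,\tag{20}$$
where the right inequality follows from (10) with $d=(1-1/A)y$.

Define $q_p=1$, $q_j=\alpha_{j+1}q_{j+1}/(\alpha_j-1)$ for $j<p$, and $b_j=\sum_{i=j}^pq_i$, with $b_{p+1}=0$. Then $\alpha_jq_j-b_j$ does not depend on $j$, and it equals $\theta=\alpha_p-1>0$.

When the rule makes its $j$th query $\xi_j$, choose a vector $e_j$ with $|e_j|^2=q_j$ that is orthogonal to $\xi_1,\dots,\xi_j$ and to $e_1,\dots,e_{j-1}$. This is possible since $n\ge2p$. Answer the query using
$$\chi_j(y)=\max_{i\le j}(b_i+e_i^Ty).$$
The proximal point is $P_j=\xi_j-\sum_{i\le j}t_ie_i$ for some probability vector $t$. Therefore
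$$\chi_j(P_j)\ge b_j-q_j=b_{j+1}\ge0,\qquad b_i+e_i^TP_j=b_i\le b_{j+1}\quad(i>j).$$
Both $\chi_p$ and $\max\{\chi_p,0\}$ thus dominate $\chi_j$ and agree with it at $P_j$. They consequently have the same proximal point and envelope value at $\xi_j$ as $\chi_j$. The rule returns the same $v$ for both functions, and (20) for the second gives $v\ge0$.

On the other hand, $y=-\sum_i\alpha_ie_i$ satisfies $\chi_p(y)=-\theta$ and
$$|y|^2=\sum_i\alpha_i^2q_i=2\sum_iA_iq_i=2\sum_j\alpha_jb_j=2|y|^2-2\theta A_p.$$
So $|y|^2=2\theta A_p$, and (20) for $\chi_p$ gives $v\le\theta(A_p/A-1)<0$. This is a contradiction. ∎

## Appendix C: Proof of Theorem 3

**1)** Since $(M^i)^-\ge U^i$, the sequence $U^i$ is nondecreasing. If $U^i\le U^\star$, then $(M^i)^+\le W_{U^i}\le W^\star$, and (17) gives $v_i\le U^\star(x_i,r_i)$. By induction, $U^i\le U^\star\le B$ for all $i$, and
$$0\le v_i\le B,\qquad0\le M^i\le M^{i+1}\le M_{U^\star}\le W^\star.$$
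The function $W^\star$ is at most $B$ and vanishes outside a ball of radius $R+2\sqrt B$. Monotonicity and the Arzelà–Ascoli theorem give the stated convergence. Also $(M^\infty)^+\le\overline{M_{U^\star}}=W^\star\le J^\star_{1/4}$ on $\mathcal X\times\mathcal R$.

Let $\eta_i=\max(M^{i+1}-M^i)$. If $\delta_i>0$, then at $(x_i,r_i)$,
$$v_i=U^{i+1}\le\underline{M^{i+1}}\le\underline{M^i}+\eta_i\le(M^i)^-+\eta_i.$$
Hence $\delta_i\le\eta_i$.

The difference $M^{i+1}-M^i$ is nonnegative and $2$-smooth. At distance $t$ from a maximizer it is therefore at least $\eta_i-t^2$. Its integral is thus at least $\frac2{n+2}\omega_n\eta_i^{1+n/2}$, where $\omega_n$ is the volume of the unit ball. Summed over $i$ and over $\mathcal R$, these integrals are at most $N_rB\omega_n(R+2\sqrt B)^n$. This gives
$$\sum_i\eta_i^{1+n/2}\le C.\tag{21}$$

**2)** If $z_i\to z$, then $(M^i)^\pm(z_i)\to(M^\infty)^\pm(z)$. For finite $p$, this follows from (5) and the uniform convergence of values and gradients. For $p=\infty$, the envelope operations are nonexpansive in the supremum norm. The envelopes of $M^\infty$ are continuous, because each is finite and differs from a convex or concave function by a quadratic.

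Given $(x,r)$, choose a subsequence with $r_i=r$, $x_i\to x$ and $u_i\to a$. Since $\delta_i\to0$, passing to the limit gives $Q_{M^\infty}(x,r,a)\le(M^\infty)^-(x,r)$.

**3)** Apply (16) with $\tilde M=M^{k+1}$ and $M=M^k$. This gives
$$v_{k+1}\le(M^{k+1})^-(x_{k+1},r_{k+1})+\eta_{k+1}\le v_k-c(x_k,r_k,u_k)+\sigma_p|d_k|^2+\eta_k+\eta_{k+1}.$$
Sum over $k<T$, and use $v_0\le B$ and $v_T\ge0$. By (21) and Hölder's inequality, any $T$ of the numbers $\eta_i$ sum to at most $C^{2/(n+2)}T^{n/(n+2)}$. ∎

## Appendix D: Proof of Theorem 4

Put $t_i=c(x_i,r_i,a_i)-\frac\gamma2|y_i^+-x_i'|^2-\frac12|y_i^--x_i|^2$. If $\delta_i>0$, the right inequality of (14), applied to $\pm M_{w^i}$, gives $\Psi_i^Tw^i\le t_i-\delta_i$. By (12), $\Psi_i^Tw^\star\ge t_i-2\bar e$. Since $|\Psi_i|\le2$ and the projection is nonexpansive,
$$|w^{i+1}-w^\star|^2-|w^i-w^\star|^2\le-\tfrac12\delta_i(\delta_i-2\bar e)+\tfrac14\delta_i^2=\bar e^2-\tfrac14(\delta_i-2\bar e)^2.$$
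The same inequality holds when $\delta_i=0$. Summing gives
$$\frac1T\sum_{i<T}(\delta_i-2\bar e)^2\le4\bar e^2+\frac{4|w^\star|^2}T,$$
and the triangle inequality completes the proof. ∎

## References

[1] F. Lin, *Robust Control Design: An Optimal Control Approach*. Wiley, 2007.

[2] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[3] M. R. James and J. S. Baras, "Robust $H_\infty$ output feedback control for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[4] D. Wang, D. Liu, H. Li, B. Luo and H. Ma, "An approximate optimal control approach for robust stabilization of a class of discrete-time nonlinear systems with uncertainties," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 46, 2016.

[5] N. S. Tripathy, I. N. Kar and K. Paul, "Suboptimal robust stabilization of discrete-time mismatched nonlinear system," *IEEE/CAA J. Autom. Sinica*, vol. 5, 2018.

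[6] A. Tanzanakis and J. Lygeros, "Data-driven robust reinforcement learning control of uncertain nonlinear systems: Towards a fully-automated, insulin-based artificial pancreas," arXiv:2312.04503, 2023.

[7] Y. Kuang, M. Lu, J. Wang, Q. Zhou, B. Li and H. Li, "Learning robust policy against disturbance in transition dynamics via state-conservative policy optimization," in *Proc. AAAI*, 2022.

[8] X. Chen *et al.*, "Lipschitz-regularized critics lead to policy robustness against transition dynamics uncertainty," arXiv:2404.13879, 2024.

[9] C. M. Kellett and A. R. Teel, "Smooth Lyapunov functions and robustness of stability for difference inclusions," *Syst. Control Lett.*, vol. 52, 2004.

[10] A. Sinha, H. Namkoong and J. Duchi, "Certifying some distributional robustness with principled adversarial training," in *Proc. ICLR*, 2018.

[11] R. Gao, X. Chen and A. J. Kleywegt, "Wasserstein distributionally robust optimization and variation regularization," *Oper. Res.*, vol. 72, 2024.

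[12] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[13] P. Bernard and M. Zavidovique, "Regularization of subsolutions in discrete weak KAM theory," *Canad. J. Math.*, vol. 65, 2013.

[14] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, 1992.

[15] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Program.*, vol. 159, 2016.

[16] Y. Drori, "The exact information-based complexity of smooth convex minimization," *J. Complexity*, vol. 39, 2017.

[17] R. E. Korf, "Real-time heuristic search," *Artif. Intell.*, vol. 42, 1990.

[18] W. M. McEneaney, *Max-Plus Methods for Nonlinear Control and Estimation*. Birkhäuser, 2006.

[19] S. Agmon, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, 1954.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

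[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
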